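# A Necessary and Sufficient Condition for Identifiability in Tree-Dependent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when tree-dependent component analysis is identifiable. In this model one observes an invertible linear mixture of sources that form a Markov tree. The sources can at best be recovered up to permutation, scaling, and the mixing of a leaf with its neighbour. We show that these are the only indeterminacies if and only if none of six explicit degeneracies is present. Four of them are local, one is the presence of an independent Gaussian component, and one occurs only with four sources. The density is only assumed to be continuous and strictly positive. We apply the criterion to latent trees with additive Gaussian noise and to linear structural equations with dependent errors.

## 1. Introduction

Independent component analysis (ICA) recovers independent sources from an unknown invertible linear mixture. The sources are determined up to permutation and scaling if and only if at most one of them is Gaussian (Comon, 1994). Bach and Jordan (2002, 2003) relaxed independence to a graphical model on an unknown tree, and called the result tree-dependent component analysis (TCA). They found a third indeterminacy: a multiple of its neighbour can be added to any leaf. They did not determine when these three indeterminacies are the only ones, and to our knowledge the question has remained open.

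Non-Gaussianity does not answer it. For any independent $N_1,N_2,N_3$, both
$$(N_1,\;N_1+N_2,\;N_1+N_2+N_3)\quad\text{and}\quad(N_1,\;N_1+N_3,\;N_1+N_2+N_3)$$
are Markov chains, and each is a linear image of the other.

In this paper, we answer the question for all continuous and strictly positive densities. Existing results on dependent sources do not cover it. Gutch and Theis (2012) and Garrote-López and Stephenson (2024) treat independent groups of sources. Mesters and Zwiernik (2024) and Ribot et al. (2025) assume zeros in moment or cumulant tensors, which a Markov tree need not have. Zhang et al. (2024) recover a latent Markov network under nonlinear mixing, but they need many sufficiently different distributions. Draisma et al. (2013) describe the linear maps that preserve a whole Gaussian graphical model, whereas identifiability concerns the maps that send one given distribution into some tree model. We work with the Hessian of the log-density. This device is due to Lin (1998) and Theis (2004) for ICA, and it is used for Markov networks by Spantini et al. (2018) and Zhang et al. (2024).

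Section 2 fixes the notation, and Section 3 states the criterion. Section 4 applies it to three classes of models. Section 5 discusses its scope. All the proofs are in the appendix.

## 2. Preliminaries

Throughout, $S=(S_1,\dots,S_n)$ has a continuous and strictly positive density on $\mathbb R^n$, whose logarithm is $F$. Moreover, $T$ is a tree over $\{1,\dots,n\}$. A node that is not a leaf is *inner*. We assume $n\ge3$, since for $n=2$ the three indeterminacies generate all invertible matrices.

Derivatives are taken in the sense of distributions, so $F$ need not be smooth. We nevertheless refer to them as functions. A function *depends only on* a set of nodes $C$ if $\partial_i$ annihilates it for all $i\notin C$. Let $e_1,\dots,e_n$ be the unit vectors, and put
$$H(u,v)=\partial_u\partial_vF,\qquad H_{ij}=H(e_i,e_j).$$
For a subspace $Q$, we write $H(u,Q)$ for the vector space $\{H(u,v):v\in Q\}$. We call $u$ and $v$ *orthogonal* if $H(u,v)$ is the zero function. The subspace orthogonal to $P$ is denoted by $P^\perp$.

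The pair $(S,T)$ is a *tree model* if $F$ is a sum of functions of the pairs $(s_i,s_j)$ with $ij$ an edge of $T$. For continuous positive densities, this factorization is equivalent to the pairwise Markov property (Lauritzen, 1996, Theorem 3.9). Hence it holds if and only if $H_{ij}=0$ for all distinct non-adjacent $i,j$. We use two facts repeatedly.

- **F1.** $\partial_wH(u,v)$ is symmetric in $u,v,w$. In particular, for an edge $ij$ of a tree model, $H_{ij}$ depends only on $\{i,j\}$.
- **F2.** $H(u,u)\neq0$ for $u\neq0$. Otherwise $F$ would be affine on every line parallel to $u$, and $e^F$ would not be integrable.

A *representation* is a tree model $(S',T')$ in which $S'$ is an invertible linear image of $S$. Write $S=\sum_kS'_kb_k$ and $S'_k=w_k(S)$, so that the linear forms $w_k$ are dual to the basis $b_k$. Then a representation is a basis together with a tree $T'$, such that $b_k$ and $b_l$ are orthogonal whenever $k\ne l$ are non-adjacent in $T'$.

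A *version* of $S$ is obtained by replacing each leaf $S_\ell$ with $S_\ell-\lambda_\ell S_k$, where $k$ is the neighbour of $\ell$ and $\lambda_\ell\in\mathbb R$. In terms of bases, each inner $e_k$ is replaced with $e_k+\sum_\ell\lambda_\ell e_\ell$, summed over the leaves adjacent to $k$. We call $(S,T)$ *identifiable* if every representation is a version of $S$ with the tree $T$, up to relabelling and rescaling. These operations preserve three things:

- the set of *edge planes* $\operatorname{span}(S_i,S_j)$ with $ij$ an edge,
- the set of inner sources, up to scale,
- the set of leaf directions $e_\ell$, up to scale.

## 3. Identifiability Criterion for TCA

In this section, we state our main result. We call a tree model *degenerate* if some version of it satisfies one of the following conditions.

- **D1.** $H_{ij}=0$ for some edge $ij$.
- **D2.** There is a vector $g\ne0$ such that $H(g,v)$ is constant for every $v$. We call such a vector *Gaussian*.
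- **D3.** A leaf $\ell$ and another node $j$ have a common neighbour $k$, and $H_{kj}=cH_{k\ell}$ for some $c\in\mathbb R$.
- **D4.** Two leaves $\ell,\ell'$ have a common neighbour, and $H_{\ell\ell}=cH_{\ell'\ell'}$ for some $c\in\mathbb R$.
- **D5.** A node $i$ has exactly two neighbours $j,k$, and $H_{ii}=\alpha H_{ij}+\gamma H_{ik}$ for some $\alpha,\gamma\in\mathbb R$.
- **D6.** Up to relabelling, $T$ is the path $1-2-3-4$, the functions $H_{12}$ and $H_{34}$ are constant, and $\operatorname{span}(e_2,e_3)$ contains two nonzero orthogonal vectors.

**Theorem 1.** *A tree model is identifiable if and only if it is not degenerate.*

D1 says that an edge is superfluous. This includes a leaf that is a multiple of its neighbour plus independent noise. D2 says that, in suitable linear coordinates, one coordinate is Gaussian and independent of the others. Unlike in ICA, a single such component destroys identifiability. In D3, the node $k$ interacts with $\ell$ and $j$ through one term $(s_\ell+cs_j)f(s_k)$. In D4, two leaves are conditionally Gaussian given their neighbour, with proportional variances. D5 holds, for instance, when $s_i$ enters $F$ only through $f(s_i-s_j)+\tilde f(s_k-s_i)$, so that the two increments can be exchanged.

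The sporadic condition D6 cannot be dropped. Let
$$F=-s_1^4-(s_2+s_3)^4-(s_2-s_3)^4-s_4^4+s_1s_2+s_3s_4+\text{const}.$$
Then $(S_2+S_3,\;S_1+S_4,\;S_1-S_4,\;S_2-S_3)$ is also a Markov chain. However, there is no Gaussian vector, and D4 does not apply. Moreover, any vector orthogonal to $e_2+\lambda e_1$ is a multiple of $e_4$, and symmetrically at the other end. Thus D1, D3 and D5 fail in every version.

## 4. Applications of the Criterion

### 4.1. Generic Interactions

Call an edge $ij$ *generic* if $\partial_u\partial_vH_{ij}\neq0$ for all nonzero $u,v\in\operatorname{span}(e_i,e_j)$. An edge with potential $-s_i^4s_j^4$ is an example.

**Theorem 2.** *If $H_{ij}\neq0$ for every edge and every node lies on some generic edge, then $(S,T)$ is identifiable.*

The remaining edges may be arbitrary, and in particular they may be bilinear.

### 4.2. Latent Trees with Additive Gaussian Noise

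Direct $T$ away from a root $r$. Let $S_r=N_r$ and $S_j=f_j(S_k)+N_j$ for each arrow $k\to j$. Here the $N_j\sim\mathcal N(0,\sigma_j^2)$ are independent with $\sigma_j>0$, and each $f_j$ is smooth and not affine. For general latent DAGs of this kind under linear mixing, Welch et al. (2024) identify the sources up to mixing with upstream layers. For trees, the criterion gives an exact answer among all tree models.

**Theorem 3.** *This model fails to be identifiable if and only if some childless node $\ell$ has a sibling $j$ such that either $j$ is childless, or $f_j-cf_\ell$ is affine for some $c$.*

### 4.3. Structural Equations with Dependent Errors

Peña (2016) studies structural equations whose additive errors follow an undirected graphical model, and uses the fact that the errors are determined by the observed variables. In the linear case $X=BX+\epsilon$, this fact reads $\epsilon=(I-B)X$, so the errors are the sources of a linear mixture. Suppose that only the causal order is known, so that $B$ is an arbitrary strictly lower triangular matrix. With Gaussian errors, the same distribution is always fitted by independent errors. Non-degenerate errors behave differently.

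**Theorem 4.** *Let $(\epsilon,T)$ be a non-degenerate tree model. Among all models with the same causal order and tree-dependent errors, the distribution of $X$ determines $T$ and the row of $B$ at every inner node. For a leaf $\ell$ with neighbour $k$, it determines row $\ell$ of $I-B$ up to adding a multiple of row $k$, and exactly if $\ell<k$.*

## 5. Discussion

We have characterized identifiability in TCA. Although a competing representation may change every source and the whole tree, its existence is always witnessed by one of D1–D6.

The result concerns the population distribution, and it gives no sample complexity bound. It does not cover densities with zeros, and it does not list all the representations of a degenerate model. These questions remain open, as does the extension to graphs of larger treewidth.

## Appendix: Proofs

Lemmas 1–7 assume that $(S,T)$ is not degenerate. Let $\ell$ be a leaf with neighbour $k$, and let $j\neq \ell$ be another neighbour of $k$. A change of version adds an arbitrary multiple of $H_{\ell\ell}$ to $H_{k\ell}$. The failure of D1 and D3 therefore gives the following in every version.

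- **N1.** $H$ is nonzero on every edge, and $H_{\ell\ell},H_{k\ell}$ are linearly independent.
- **N2.** If $\alpha\ne0$, then $\alpha H_{k\ell}+\gamma H_{kj}\notin\operatorname{span}(H_{\ell\ell})$. If also $j$ is a leaf and $\gamma\neq0$, then $\alpha H_{k\ell}+\gamma H_{kj}\notin\operatorname{span}(H_{\ell\ell},H_{jj})$.

For an edge $\pi y$, the *branch* $B=B(\pi,y)$ at $\pi$ is the component of $T-\pi$ that contains $y$. Its root is $y$. We put
$$E(B)=\operatorname{span}\{e_x:x\in B\},\qquad E^-(B)=\operatorname{span}\{e_x:x\in B,\ x\ne y\}.$$
For a set of nodes $C$, the vector $u^C$ agrees with $u$ on $C$ and is zero elsewhere. A subspace *vanishes on* $C$ if all its vectors do. A vector is *reduced* if its support contains no leaf together with its neighbour. Every vector is reduced in some version.

A *fork* $(m;j,j')$ consists of a centre $m$ and two of its neighbours such that $H_{mj}=cH_{mj'}$ for some $c$. By N1 and N2, $c\neq0$ and both $j$ and $j'$ are inner. By F1, $H_{mj}$ depends only on $m$. The fork is *flat* if $H_{mj}$ is constant. Its *arms* are $B(m,j)$ and $B(m,j')$. The fork *blocks* a vector or subspace that vanishes on both arms but not at $m$. Forks, blocking, and the spaces $E(B)$ for branches at inner nodes are the same in all versions.

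**Lemma 1.** *Let $\pi,y$ be adjacent inner nodes, let $B=B(\pi,y)$, and suppose that $u$ does not vanish on $B$. If $\dim H(u,E(B))\le1$, then $u$ is blocked by a flat fork whose centre and arms lie in $B$, and so $H(u,E^-(B))$ contains a nonzero constant. Consequently, $H(u,E^-(B))\neq0$ whenever $u$ does not vanish on $B$.*

*Proof.* Pass to a version in which $u$ is reduced, and root $T$ at $\pi$. Consider the deepest nodes of $B$ in the support of $u$.

**Case 1.** One of them, $m$, is inner. Let $t$ be its parent. Each child $j$ of $m$ has $H(u,e_j)=u_mH_{mj}\ne0$, so $H_{mj}$ spans $H(u,E(B))$. Hence $H(u,e_m)=u_mH_{mm}+u_tH_{mt}$ is a multiple of $H_{mj}$. Since D5 fails, $m$ has two children, and they form a fork that blocks $u$. As $H_{mj}$ depends only on $m$, F1 gives $u_m\partial_mH_{mj}=\partial_jH(u,e_m)=0$. So the fork is flat.

**Case 2.** All of them are leaves. Let $\ell$ be one, let $k\in B$ be its parent, and let $t$ be the parent of $k$. Then $u_k=0$, and $H(u,e_\ell)=u_\ell H_{\ell\ell}$ spans $H(u,E(B))$. Any other child of $k$ in the support would be a leaf and would give D4. Hence $H(u,e_k)=u_\ell H_{k\ell}+u_tH_{kt}\in\operatorname{span}(H_{\ell\ell})$, contradicting N2.

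The last claim follows because $H(u,E^-(B))=0$ implies $\dim H(u,E(B))\le 1$. ∎

Let $r(u)=\dim H(u,\mathbb R^n)$. We call $u$ *wide* if, in some version, there is a path $i-x-y-j$ with the following properties. The node $x$ has degree two, and $H_{ix}$ is constant. For all $v$,
$$H(u,v)=p(v)\,h+q(v),$$
where $h$ is a non-constant function, $p$ is a linear form with support $\{x,y\}$, and $q$ is a linear form supported on the path with $q(e_i)\,q(e_j)\neq0$. Finally, one of the following holds.

- **W1.** The support of $u$ is $\{x,y\}$, the node $y$ has degree two, and $H_{yj}$ is constant.
- **W2.** The support of $u$ is $\{x,j\}$, the node $j$ is a leaf, and $H_{jj}$ is constant.

**Lemma 2.** *If $u\ne0$ and $r(u)\le2$, then $r(u)=2$. Moreover, $u$ is a multiple of a leaf direction, or it is blocked by a fork, or it is wide.*

*Proof.* Let $u$ be reduced, and put $V=H(u,\mathbb R^n)$ and $h_z=H(u,e_z)$. Suppose first that a fork $(m;j,j')$ blocks $u$ and that $r(u)=1$. Then $H_{mj}$ spans $V$, so $u_m\partial_mH_{mj}=\partial_jh_m=0$, and $u$ is Gaussian. This is a contradiction. Leaf directions and wide vectors have $r=2$. It therefore remains to classify the vectors that are not blocked.

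The set $N=\{x:h_x\text{ is not constant}\}$ is nonempty because D2 fails. For $x\in N$, F1 shows that $\partial_x$ is nonzero on $V$ and annihilates every $h_z$ with $z$ at distance at least two from $x$. Those $h_z$ therefore span at most one dimension. By Lemma 1,

$(\ast)$ for each $x\in N$, the support of $u$ contains only $x$, neighbours of $x$, and leaves at distance two from $x$.

**Case 1.** The support is a single node $m$. If $m$ is a leaf, we are done. Otherwise, no two of the functions $H_{mj}$ on the edges at $m$ are proportional, so any two of them span $V$. Since $H_{mm}\in V$ and D5 fails, $m$ has at least three neighbours. For each neighbour $z$, the space $V$ is then spanned by two functions annihilated by $\partial_z$. By F1, $H_{mz}$ is constant. So all these functions are proportional, a contradiction.

**Case 2.** The support has at least two nodes. Let $K$ be the smallest subtree that contains it.

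We first show that $N$ consists of inner nodes in $K$. If $z\in N\setminus K$, then $z$ has a neighbour $m$ in the support, and $K\subseteq B(z,m)$. By $(\ast)$ and reducedness, the support is $\{m\}$, a contradiction. If $z\in N\cap K$ is a leaf with neighbour $k$, then $u_z\neq0$ and $u_k=0$. By $(\ast)$, the support consists of leaves adjacent to $k$. Those other than $z$ have proportional $H_{\ell\ell}$, so there is exactly one, $z'$, because D4 fails. For the same reason, $H_{zz}$ and $H_{z'z'}$ span $V$. Then $h_k=u_zH_{kz}+u_{z'}H_{kz'}\in V$ contradicts N2.

Take an end $m$ of $K$. Either $m$ is a leaf of $T$ and $h_m\neq0$, or it has a neighbour $z\notin K$ and $h_z\ne0$. In both cases, $V$ contains a nonzero constant. Thus $H(u,v)=p(v)h+q(v)$, where $h$ is non-constant and $p$ has support $N$. For $x,z\in N$ we have $\partial_xh_z\neq0$, so $N$ is a node or an edge.

By Lemma 1, the support of $u$ consists of nodes of $N$ and leaves adjacent to them. Such a leaf has constant $H_{\ell\ell}$. By reducedness and the failure of D4, each node of $N$ accounts for at most one node of the support, namely itself or one adjacent leaf. Hence $N$ is an edge $\{x,y\}$, and each end accounts for exactly one node.

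If $u_x=u_y=0$, then $h_x=u_\ell H_{x\ell}$ for a leaf $\ell$, contradicting $\partial_yh_x\ne0$. So we may assume $u_x\ne0$. Every neighbour $i\neq y$ of $x$ has constant $H_{ix}$, and there is only one because $u$ is not blocked. If $u_y\ne0$, the same argument at $y$ gives W1. Otherwise W2 holds. In both cases $h_z=0$ off the path and $h_i,h_j\neq0$, as required of $q$. ∎

**Lemma 3.** *Let $j$ be an inner node, and let $B$ be a branch with root $j$ or the whole of $T$ rooted at $j$. Let $Q=Q_1\oplus Q_2$ with $Q_1$ orthogonal to $Q_2$. Suppose that $E^-(B)\subseteq Q$, that $Q$ does not vanish at $j$, and that every $v\in Q$ with $\dim H(v,Q)\le1$ vanishes on $B$. Then $Q_1$ or $Q_2$ vanishes on $B$.*

*Proof.* Let $x\in B\setminus\{j\}$, and let $v$ be the component of $e_x$ in $Q_2$. Then $H(v,Q)=H(e_x,Q_2)$. If this space has dimension at most one, then $v$ vanishes on $B$, so $H(v,v)=H(v,e_x)=0$. By F2,
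$$\dim H(e_x,Q_2)\le1\ \Rightarrow\ e_x\in Q_1, \tag{1}$$
and likewise with the indices exchanged.

We show by induction from the leaves that $Q_1$ or $Q_2$ vanishes at $x$, at its descendants, and at its parent $t$.

Let $x$ be a leaf, so that $\partial_xF$ depends only on $\{x,t\}$. Suppose that both $H(e_x,Q_1)$ and $H(e_x,Q_2)$ have dimension two. Then both subspaces project onto the coordinates $\{x,t\}$. By orthogonality, all second derivatives of $\partial_xF$ vanish, so $e_x$ is Gaussian, a contradiction. Hence (1) gives, say, $e_x\in Q_1$. By N1, $Q_2$ vanishes at $x$ and $t$.

Let $x$ be inner. For each child, one of the two subspaces vanishes on the subtree of that child and at $x$. It is the same subspace for all children, say $Q_2$, because $Q$ does not vanish at $x$. If $x=j$, this proves the lemma. Otherwise $H(e_x,Q_2)\subseteq\operatorname{span}(H_{xt})$, so $e_x\in Q_1$ by (1). Hence $Q_2$ vanishes at $t$. ∎

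By Lemmas 2 and 3, $\mathbb R^n$ is not the sum of two nonzero orthogonal subspaces. Since $P\cap P^\perp=0$ by F2, we obtain
$$P,Q\text{ nonzero and orthogonal},\quad \dim P+\dim Q=n-1\quad\Rightarrow\quad Q=P^\perp. \tag{2}$$

For a fork $(m;j,j')$ with $H_{mj}=cH_{mj'}$ and arms $A\ni j$ and $A'\ni j'$, put
$$d=e_j-ce_{j'},\qquad D=E^-(A)\oplus E^-(A')\oplus\operatorname{span}(d).$$
Then $\dim D\ge3$, and $D$ is orthogonal to every vector that vanishes on both arms.

**Lemma 4.** *Suppose that $\dim H(v,D)\le1$ and that $v$ does not vanish on $A$. Then $v$ is blocked by a fork inside $A$, the space $H(v^A,E(A))$ consists of constants, $H(v,D)$ contains a nonzero constant, and $(m;j,j')$ is not flat.*

*Proof.* We have $H(v,E^-(A))=H(v^A,E^-(A))$ and
$$H(v,d)=H(v^A,e_j)-cH(v^{A'},e_{j'}).$$
Since $\partial_jH_{mj}=0$, the functions in $H(v^A,E(A))$ depend only on $A$. The same statements hold for $A'$.

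We claim that $\dim H(v^A,E(A))\le1$. This is clear if $v^{A'}=0$. Otherwise, $H(v,E^-(A))$ and $H(v,E^-(A'))$ are both nonzero by Lemma 1, so $H(v,D)$ consists of constants. The display then shows that $H(v^A,e_j)$ is constant too.

Lemma 1, applied to $v^A$, now gives the first three claims. If $H_{mj}$ were constant, $v^A$ would be Gaussian. ∎

**Lemma 5.** *If $u$ is wide and $v\notin\operatorname{span}(u)$, then $\dim H(v,u^\perp)\ge2$.*

*Proof.* We use the notation in the definition of a wide vector. The space $Q=u^\perp=\ker p\cap\ker q$ is spanned by

- the vectors $e_t$ with $t$ off the path,
- a vector $a=e_i-\kappa e_j$ with $\kappa\ne0$,
- a vector $z\in\operatorname{span}(e_x,e_y,e_j)$ with $z_xz_y\neq0$.

Suppose that $\dim H(v,Q)\le1$. We may add multiples of $u$ to $v$.

By F1, if $H$ is constant on all the edges that leave a set $C$, then $H(v^C,\cdot)$ depends only on $C$. This applies to $A=B(x,i)$ and to its complement. If $v^A\ne0$, then $v^A$ is not Gaussian, so $H(v,a)$ or some element of $H(v,E^-(A))$ depends on a node of $A$. No function $H(v,z)$ or $H(v,e_t)$ with $t\notin A$ does. Hence
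$$v^A\neq0\ \Rightarrow\ H(v,z)=0\ \text{ and }\ H(v,e_t)=0\text{ for all }t\notin A\text{ off the path.} \tag{3}$$
Moreover, $v\notin E(A)$. Otherwise (3) gives $v_iz_xH_{ix}=0$, so $v_i=0$. Then $H(v,\mathbb R^n)=H(v,Q)$, contradicting Lemma 2.

**Case 1.** W1 holds. Put $M=\{x,y\}$ and $A'=B(y,j)$. The roles of $A$ and $A'$ are symmetric.

Suppose that $v^M\notin\operatorname{span}(u)$. The function $H(u,z^M)$ is constant and $z^M$ is not Gaussian, so $H(v^M,z^M)$ is not constant. Thus $H(v,z)$ depends on a node of $M$. The functions $H(v,a)$ and $H(v,e_t)$ with $t$ off the path do not, so they vanish. Then $H(v^A,\cdot)$ and $H(v^{A'},\cdot)$ take constant values, so $v^A=v^{A'}=0$. Now $H(v,a)=0$ reads $v_xH_{ix}=\kappa v_yH_{yj}$. The vector $u$ satisfies the same equation, so $v\in\operatorname{span}(u)$, a contradiction.

We may therefore assume $v^M=0$. As $v\notin E(A)$ and $v\notin E(A')$, both $v^A$ and $v^{A'}$ are nonzero. By (3), $H(v,E^-(A'))=0$, so $j$ is a leaf by Lemma 1. By symmetry, $i$ is a leaf, and hence $n=4$. Again by (3),
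$$0=H(v,z)=v_jz_jH_{jj}+\text{const}.$$
Since $e_j$ is not Gaussian, $z_j=0$. Then $u$ and $z$ satisfy D6, a contradiction.

**Case 2.** W2 holds. Then $p(u)\ne0$, and we may assume $p(v)=0$. By F1 and N1, $H_{yj}$ depends only on $y$ and $\eta=\partial_yH_{yj}\ne0$. By F1,
$$\partial_jH(v,z)=v_yz_y\eta,\qquad\partial_jH(v,a)=0,\qquad\partial_yH(v,a)=-\kappa v_y\eta .$$
If $v_y\ne0$, then $H(v,z)$ and $H(v,a)$ are linearly independent. Hence $v_y=0$, and so $v_x=0$.

Suppose that $v^A\ne0$, and put $v'=v-v^A$. Then $H(v',\cdot)$ takes constant values at $u$, at $e_j$ and on $E(A)$. By (3), it also does so at $z$ and at the remaining $e_t$ off the path. These vectors span $\mathbb R^n$, so $v'=0$. This contradicts $v\notin E(A)$.

Suppose that $v^A=0$. We have $\mathbb R^n=Q\oplus\operatorname{span}(u,e_i)$ and
$$H(v,e_i)=0,\qquad H(v,u)=v_j\,q(e_j),\qquad H(v,a)=-\kappa v_jH_{jj}.$$
If $v_j\ne0$, then $v$ is Gaussian. If $v_j=0$, then $r(v)\le1$. Both are impossible. ∎

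Now fix a representation $(S',T')$ with basis $b_k$ and dual forms $w_k$. A *side* at an inner node $k$ of $T'$ is the span $P$ of the $b_l$ over some, but not all, of the branches of $T'$ at $k$. By (2), the remaining branches span $P^\perp$, and $P\oplus P^\perp=\ker w_k$.

**Lemma 6.** *No fork blocks a side.*

*Proof.* Suppose otherwise. Let $P$ be a blocked side of largest dimension, at a node $k$, and put $Q=P^\perp$. For the blocking fork we use the notation of Lemma 4, and write $h=H_{mj}$. Then $D\subseteq Q$. Moreover, $H(u,e_j)=u_mh$ for $u\in P$, so $e_j\notin Q$.

**Case 1.** $Q$ is spanned by a single branch, with root $l$. As $\dim Q\geq3$, the node $l$ is inner, and $P'=P\oplus\operatorname{span}(b_k)$ is a side at $l$. If $b_k$ vanishes on both arms, then the same fork blocks $P'$. Otherwise, Lemma 4 applies to $b_k$, because $H(b_k,Q)$ is spanned by $H(b_k,b_l)$. It gives a fork inside an arm that blocks $b_k$, and hence $P'$. Both cases contradict maximality.

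**Case 2.** $Q=Q_1\oplus Q_2$ for two sides $Q_1,Q_2$ at $k$. We check that Lemma 3 applies to each arm. Its first two hypotheses hold because $D\subseteq Q$.

Suppose that $v\in Q$ has $\dim H(v,Q)\le1$ and does not vanish on $A$. By Lemma 4, $H(v,Q)$ consists of constants and $h$ is not constant. For $u\in P$ and $v'\in Q$, F1 gives
$$0=\partial_jH(u,v')=u_mv'_m\,\partial_mh .$$
So $Q$ vanishes at $m$, and $H(v,e_j)=H(v^A,e_j)$ is constant. If $e_j=u+v'$ with $u\in P$ and $v'\in Q$, then $u_m=0$ and $H(u,u)=H(u,e_j)=0$. This would give $e_j\in Q$. Hence $\mathbb R^n=P\oplus Q\oplus\operatorname{span}(e_j)$, and $v$ is Gaussian. This contradiction verifies the last hypothesis.

By Lemma 3, on each arm one of $Q_1,Q_2$ vanishes. If the same one vanishes on both, adding it to $P$ contradicts maximality. So say that $Q_2$ vanishes on $A$ and $Q_1$ on $A'$. The components of $d$ are then
$$e_j+\xi\in Q_1,\qquad -ce_{j'}-\xi\in Q_2,$$
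where $\xi$ vanishes on both arms. Also $\xi\ne0$, since $e_j\notin Q$. Pairing the first component with $P\oplus Q_2$ and the second with $Q_1$ gives
$$H(\xi,v)=-v_mh\qquad\text{for all }v\in P\oplus Q. \tag{4}$$
In addition, $H(\xi,e_j)=\xi_mh$. If $e_j\notin P\oplus Q$, then $r(\xi)\le1$, contradicting Lemma 2. If $e_j\in P\oplus Q$, then $\xi\in P\oplus Q$ as well. Taking $v=e_j$ in (4) gives $\xi_m=0$, and taking $v=\xi$ then contradicts F2. ∎

Call a branch at an inner node $k$ of $T'$ *standard* if it spans $E(B)$ for a branch $B$ at an inner node $m$ of $T$. By (2), $w_k(S)$ is then a multiple of $S_m$. Call a leaf $l$ of $T'$ wide if $b_l$ is wide.

**Lemma 7.** *A branch at an inner node of $T'$ is standard if it contains no wide leaf.*

*Proof.* We use induction on the size of the branch. Let it be at $k$, with root $l$ and span $P$. If $l$ is a leaf, then $r(b_l)\le2$, and the claim follows from Lemmas 2 and 6.

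Otherwise, the branches at $l$ that avoid $k$ are standard. They correspond to branches of $T$ at one node $m$, because $w_l(S)$ is a multiple of $S_m$. Let $P_0$ be their span, and let $R$ be the union of the other branches of $T$ at $m$. By (2), $E(R)=P_0^\perp$ is the span of the branch at $l$ that contains $k$. Hence $|R|\ge2$ and $\dim H(b_l,E(R))\le1$.

The vector $b_l$ does not vanish at $m$. Pass to a version in which it is reduced, so that it vanishes at the leaves adjacent to $m$. If it did not vanish on $R$, Lemma 1 would give a fork inside $R$ that blocks $P=P_0\oplus\operatorname{span}(b_l)$. This is excluded by Lemma 6. Thus $P=P_0\oplus\operatorname{span}(e_m)$, and the functions $H_{my}$ for the neighbours $y\in R$ of $m$ are proportional. Two such neighbours would form a fork that blocks $P$. So there is exactly one, it is inner because $|R|\ge2$, and $P=E(B(y,m))$. ∎

**Proof of Theorem 1.** We first prove the if part. Let $(S,T)$ be non-degenerate, and let $(S',T')$ be a representation.

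Suppose that $T'$ has a wide leaf. Root $T'$ at another leaf, and let $l$ be a deepest wide leaf, with parent $k$. Put $u=b_l$, so that $u^\perp$ is spanned by the $b_t$ with $t\ne k,l$. If $l$ is the only child of $k$, then $v=b_k$ contradicts Lemma 5. If another child $l'$ is a leaf, then $v=b_{l'}$ does. Otherwise, $k$ has an inner child, whose branch is standard by Lemma 7. Then $w_k(S)$ is a multiple of an inner source. But $w_k$ vanishes at $u$ and on $\ker p\cap\ker q$, so it is a multiple of $p(u)q-q(u)p$. This form has nonzero coefficients at $i$ and $j$ if $p(u)\ne0$, and at $x$ and $y$ otherwise. This is a contradiction.

By Lemma 7, every branch at an inner node of $T'$ is therefore standard. Up to scale, the leaf directions of $T'$ are leaf directions of $T$, and the inner sources of $T'$ are inner sources of $T$. Both trees have $n$ nodes, so these correspondences are bijections. After relabelling and rescaling, $S'_k=S_k$ for inner $k$, and $b_\ell=e_\ell$ for leaves $\ell$. If $k$ is the neighbour of $\ell$ in $T$, then $w_\ell$ vanishes on $e_\ell^\perp=\operatorname{span}\{e_x:x\neq\ell,k\}$. So $S'$ is a version of $S$. By N1, $T'$ contains every edge of $T$, and hence $T'=T$.

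To prove the only if part, pass to a version in which a degeneracy holds. In each case we construct a representation that changes one of the invariants in Section 2. Basis vectors that are not mentioned are unchanged.

**Case D1.** Replace $ij$ with another edge that joins the two components of $T-ij$. This is possible because $n\ge3$, and it gives a new edge plane. From now on, we assume that D1 fails in every version.

**Case D3.** Take $b_j=e_j-ce_\ell$, and replace the edge $kj$ with $\ell j$. The edge plane $\operatorname{span}(S_\ell,S_j)$ is new.

**Case D4.** Choose $t\ne0$ with $t^2\ne-c$. Take $b_\ell=e_\ell+te_{\ell'}$ and $b_{\ell'}=e_\ell-(c/t)e_{\ell'}$, and keep $T$. The leaf direction $b_\ell$ is new.

**Case D5.** If $\alpha\gamma\ne0$, take $b_j=e_j-e_i/\alpha$ and $b_k=e_k-e_i/\gamma$, and keep $T$. The inner source $S_i+S_j/\alpha+S_k/\gamma$ is new. Otherwise, say $\gamma=0$, so that $\alpha\ne0$ by F2. Take $b_j=e_j-e_i/\alpha$, and replace $ij$ with $jk$. The edge plane $\operatorname{span}(S_j,S_k)$ is new.

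**Case D6.** Let $u,v$ be the orthogonal vectors, which are linearly independent by F2. On $\operatorname{span}(e_1,e_4)$, the maps $H(u,\cdot)$ and $H(v,\cdot)$ are independent real linear forms. Let $b,b'$ be the basis dual to them. The path $u-b-b'-v$ is a representation with the new leaf direction $u$.

**Case D2.** We may assume that D4 also fails and that the Gaussian vector $g$ is reduced. Suppose that $g$ is supported on leaves, and let $\ell$ be one of them, with neighbour $k$. Then $H_{\ell\ell}$ is constant. No other leaf at $k$ is in the support, because D4 fails. So $H_{k\ell}$ is constant too, which gives D1 in some version. Hence $g_i\ne0$ for some inner $i$.

Let $\lambda$ be the real linear form $H(g,\cdot)$, and put
$$\rho(v)=v-2\lambda(v)g/\lambda(g).$$
Then $H(\rho u,\rho v)=H(u,v)$, so the vectors $\rho e_k$ form a representation on $T$. One of its inner sources is $S_i-2g_i\lambda(S)/\lambda(g)$. Suppose that this is a multiple of an inner source $S_{i'}$. Then $\lambda$ is supported on $\{i,i'\}$. A leaf $\ell$ in the support of $g$ would have $\lambda(e_\ell)=g_\ell H_{\ell\ell}\ne0$, so $g$ is supported on inner nodes. Hence at least two nodes are adjacent to the support and lie outside the smallest subtree that contains it. At both of them $\lambda$ is nonzero, and neither is $i$. This is a contradiction, so the inner source is new. ∎

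**Proof of Theorem 2.** Suppose that $H(u,v)$ is constant and that neither $u$ nor $v$ vanishes on the edge $\{i,j\}$. Then $\partial_u\partial_vH_{ij}=0$, so this edge is not generic by F1. Let $\tilde e_i$ be the basis of a version in which a degeneracy holds. D1 cannot hold between inner nodes, by assumption, and D3 with $c=0$ is D1. In the remaining cases, take the following pairs $(u,v)$:

- $(e_\ell,\tilde e_k)$ for D1 at a leaf and for D6,
- $(g,g)$ for D2,
- $(\tilde e_k,\ \tilde e_j-ce_\ell)$ for D3,
- the pair $(b_\ell,b_{\ell'})$ constructed above for D4,
- $(\tilde e_i,\ \tilde e_i-\alpha\tilde e_j-\gamma\tilde e_k)$ for D5.

In each case, some node lies on no generic edge. So the model is not degenerate, and Theorem 1 applies. ∎

**Proof of Theorem 3.** Let $k\to j$ be an arrow with $k$ inner. In any version, the value of $H$ on this edge is $\sigma_j^{-2}f_j'(s_k)$ plus a constant. The constant can be chosen freely if $j$ is childless, and it is zero otherwise.

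If the root $r$ is a leaf with child $j$, the value on the edge $rj$ is $H_{rj}+\lambda H_{rr}$, where
$$H_{rr}=-\sigma_r^{-2}+\sigma_j^{-2}\big((s_j-f_j)f_j''-f_j'^{\,2}\big).$$
This value always depends on $r$. That is clear for $\lambda=0$. If it failed for some $\lambda\neq0$, applying $\partial_r\partial_j$ would show that $f_j$ is quadratic. But then the coefficient of $s_r^2$ is nonzero.

Thus the value on every arrow depends on its tail. It follows that D1 and D6 fail, and that D3 can only involve two children of $k$. If $j$ has children, then D3 holds in some version exactly when some $f_j-cf_\ell$ is affine. D4 holds exactly for two childless siblings, because $H_{\ell\ell}$ is constant for childless $\ell$ and $H_{rr}$ is not.

A node $i$ of degree two has a child $j$. Applying $\partial_j$ to the relation in D5 gives $f_j''=0$, so D5 fails. Finally, a Gaussian vector $g$ satisfies $g_kf_j''=0$ for every arrow $k\to j$, so it is supported on leaves. As in Case D2 above, this implies D1 or D4. Theorem 1 now gives the result. ∎

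**Proof of Theorem 4.** The errors of a competing model $(B',T')$ are distributed as $M\epsilon$, where $M=(I-B')(I-B)^{-1}$ is lower triangular with unit diagonal. By Theorem 1, for each inner node $k$ of $T$, one row of $M$ is supported on $\{k\}$. Since the diagonal is nonzero, it is row $k$. Each remaining row is indexed by a leaf of $T$ and is supported on some leaf and its neighbour. For the same reason, the two leaves coincide. Thus no relabelling occurs, $T'=T$, and $M$ only adds to each leaf row a multiple of the row of its neighbour. By triangularity, this multiple is zero if $\ell<k$. ∎
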